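# A NOTE ON OPTIMAL $L^1$ ORACLE INEQUALITIES IN NONPARAMETRIC REGRESSION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. This note determines the best trade-off between the leading constant and the remainder in $L^1$ oracle inequalities for fixed design regression. For any sequence of models, and errors with a moment of order $p\in(1,2]$, the constant 2 is attainable with an estimation error free of logarithmic factors. A constant $A<2$ costs an additional term of exact order $(2-A)^{2-1/p}$, whatever the sample size.

## 1. INTRODUCTION

The minimum distance method of Yatracos (1985) yields density estimates whose $L^1$ risk is at most three times the approximation error of the model, plus a complexity term; see Devroye and Lugosi (2001). Hengartner and Wegkamp (2001) carried the method over to regression.

Bunea and Wegkamp (2003) added a penalized selection step. For nested models $\mathcal G_k$ and symmetric errors with variance $\sigma^2$ and fourth moment $\tau_4$, their estimate competes with the minimum distance estimate of each model up to another factor 3. This gives
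$$
\mathbb E\|\hat g-g_0\|_n\le \inf_k\Big\{9\inf_{g\in\mathcal G_k}\|g-g_0\|_n+C\sigma\sqrt{\frac{\log \mathcal S_k+\log k}{n}}\Big\}+\frac{C_{\sigma,\tau_4}}{\sqrt n},\tag{1.1}
$$
where $\|\cdot\|_n$ is the empirical $L^1$ norm and $\mathcal S_k$ counts the sign patterns of differences of members of $\mathcal G_k$. Within one model, Baraud and Maillard (2025) obtained the constant 3 with no logarithmic factor and with weak moment conditions. Li, Han and Jun (2026) showed, for random designs, that 3 is optimal among estimates that belong to the model.

Estimates that may leave the model can do better. For finitely many candidate densities, Bousquet, Kane and Moran (2019) proved that the optimal constant is 2. Bousquet *et al.* (2021) attained it at a nearly optimal rate, and Kale, Shaeiri and Talwar (2026) and Aamand *et al.* (2026) at the optimal rate. These results concern i.i.d. samples and bounded test statistics. They do not cover a fixed design, heavy-tailed errors, or infinite and unbounded models.

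We treat this setting for every leading constant $A\in[1,2]$. If the errors merely have variances at most $\sigma^2$, then (1.1) can be replaced by
$$
\mathbb E\|\hat g-g_0\|_n\le \inf_k\Big\{A\inf_{g\in\mathcal G_k}\|g-g_0\|_n+C\sigma\sqrt{\frac{1+V_k}{n}}\Big\}+C\sigma(2-A)^{3/2},\tag{1.2}
$$
where $V_k\le\log_2\mathcal S_k$ is the pseudo-dimension of $\mathcal G_k$. Both remainder terms have the optimal order. Our estimate is defined by a system of convex inequalities, and we do not claim an efficient algorithm for it.

Section 2 recalls the bound for one model, describes the estimate, and states the oracle inequality and a matching lower bound. The proofs are in Section 3.

## 2. OPTIMAL ORACLE INEQUALITIES

**Preliminaries.** We observe $Y_i=g_0(x_i)+\varepsilon_i$, $i=1,\dots,n$, at distinct deterministic points $x_i$. The function $g_0$ is arbitrary. The errors are independent and satisfy
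$$
\mathbb E\varepsilon_i=0,\qquad \max_i\mathbb E|\varepsilon_i|^p\le\sigma^p\tag{2.1}
$$
for given $p\in(1,2]$ and $\sigma>0$. We identify functions with their vectors of values, and write
$$
\alpha=1-\frac1p,\qquad \|g\|_n=\frac1n\sum_{i=1}^n|g(x_i)|,\qquad d_n(g_0,\mathcal G)=\inf_{g\in\mathcal G}\|g-g_0\|_n .
$$

The pseudo-dimension $V(\mathcal G)$ is the largest size of a set $S\subset\{1,\dots,n\}$ for which there are thresholds $c_i$ such that every subset of $S$ equals $\{i\in S:g(x_i)>c_i\}$ for some $g\in\mathcal G$. Nondecreasing transformations of the coordinates do not increase it. Subtracting the functions that realize complementary subsets produces $2^{V(\mathcal G)}$ different sign patterns, so $V(\mathcal G_k)\le\log_2\mathcal S_k$.

Our benchmark is the following special case of Baraud and Maillard (2025, Theorem 1).

**Theorem 2.1.** *Suppose that $\hat g$ minimizes $\sup_{f\in\mathcal G}\sum_i(g(x_i)-Y_i)\operatorname{sgn}(g-f)(x_i)$ over $g\in\mathcal G$. Then, for a universal constant $C$,*
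$$
\mathbb E\|\hat g-g_0\|_n\le3\,d_n(g_0,\mathcal G)+C\sigma\Big(\frac{1+V(\mathcal G)}n\Big)^{\alpha}.
$$

*Remark.* Their full theorem allows averaged moments and a local notion of dimension, and their estimate uses neither $p$ nor $\sigma$. We do not retain these features. For selection among arbitrary models some knowledge of $\sigma$ is necessary, as explained below.

**Model selection.** Let $\mathcal G_1,\mathcal G_2,\dots$ be arbitrary classes and put $V_k=V(\mathcal G_k)$. As in Barron, Birgé and Massart (1999), fix weights $\Delta_k\ge0$ with $\sum_ke^{-\Delta_k}\le1$. Fix $A\in[1,2]$ and set $\gamma=2-A$. If $\gamma>1/6$, we take $\hat g=Y$.

Otherwise choose the unit of measurement so that $2\sigma=\kappa:=1/60$. For $v=1,\dots,n$, let $\mathcal G^{(v)}$ be the union of the $\mathcal G_k$ with $10(1+V_k+\Delta_k)\le v$, and put
$$
\operatorname{pen}(v)=K\{(v/n)^\alpha+\gamma^{1+\alpha}\},
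$$
where $K$ is a large constant depending only on $p$. A *scenario* is a quadruple $(\theta,v,g^*,Q)$ such that $\theta\in\mathbb R^n$, $g^*\in\mathcal G^{(v)}$, $\|g^*-\theta\|_n\le1$, and $Q$ is a product law on $(\sigma\mathbb Z)^n$ with mean $\theta$ and centered absolute $p$-th moments at most $\kappa^p$.

**Step 1.** Round the $Y_i$ independently and without bias to neighboring points $Z_i\in\sigma\mathbb Z$.

**Step 2.** Compute $\psi(Z)$, where $\psi:(\sigma\mathbb Z)^n\to\mathbb R^n$ is a fixed solution of
$$
\mathbb E_Q\|\psi(Z)-\theta\|_n\le A\|g^*-\theta\|_n+\operatorname{pen}(v)\quad\text{for all scenarios.}\tag{2.2}
$$

**Step 3.** Set $\tilde g=\psi(Z)$ if $\|\psi(Z)-Z\|_n\le2\kappa$, and $\tilde g=Z$ otherwise. Average over the rounding: $\hat g=\mathbb E(\tilde g\mid Y)$.

The main task is to show that (2.2) has a solution. By minimax duality we may put a prior on the scenarios. Reveal the data in random order, and let $h$ be the posterior median of $g^*$ at the next design point. The sign $s=\operatorname{sgn}(h-g^*)$ is conditionally centered, and at that point
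$$
|h-\theta|\le2|g^*-\theta|+s(h-\theta).
$$
The last term leads to a martingale indexed by the models. Since $h$ depends on the data, a direct bound for this martingale loses a logarithm. However, the Bayes risk drops whenever the median moves across $g^*$, and this gain pays for the dependence. A small random shift of $g^*$ then gives constants below 2.

The use of convex duality for the constant 2 goes back to Bousquet, Kane and Moran (2019). Sequentially updated medians with centered signs appear in Kale, Shaeiri and Talwar (2026) and Aamand *et al.* (2026). The reduction to a Bayes problem is that of Wald (1950); see Abernethy *et al.* (2009) for its use in sequential prediction.

**Theorem 2.2.** *Assume (2.1) and let $A\in[1,2]$. The estimate $\hat g$ is well defined and, for a constant $C_p$ depending only on $p$,*
$$
\mathbb E\|\hat g-g_0\|_n\le\inf_k\Big\{A\,d_n(g_0,\mathcal G_k)+C_p\,\sigma\Big(\frac{1+V_k+\Delta_k}{n}\Big)^{1-1/p}\Big\}+C_p\,\sigma(2-A)^{2-1/p}.
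$$

Only the value of $C_p$ can be improved, even for a single histogram model.

**Theorem 2.3.** *Let $1\le V\le n$. Split the design into $V$ nonempty groups of size at most $2n/V$, and let $\mathcal G$ consist of the functions that are constant on each group, so that $V(\mathcal G)=V$. For every $A\in[1,2]$ and every estimate $\hat g$,*
$$
\sup\big\{\mathbb E\|\hat g-g_0\|_n-A\,d_n(g_0,\mathcal G)\big\}\ge\frac\sigma{24}\Big\{\Big(\frac Vn\Big)^{1-1/p}+(2-A)^{2-1/p}\Big\},
$$
*where the supremum is over all $g_0$ and all independent errors satisfying (2.1). If $A<2$, the supremum over symmetric errors bounded by $\sigma$ is still at least $c_A\sigma$, with $c_A>0$ depending only on $A$.*

*Remark.* Nested models need no weights. The union of those with $V_k\le j$ has pseudo-dimension at most $j$, and we may give it the weight $j+1$. This proves (1.2). For $A=p=2$ and any estimates $\hat g_k\in\mathcal G_k$, it follows that
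$$
\mathbb E\|\hat g-g_0\|_n\le\inf_k\Big\{2\,\mathbb E\|\hat g_k-g_0\|_n+C\sigma\sqrt{(1+V_k)/n}\Big\}.
$$
Theorem 2.2 of Bunea and Wegkamp (2003) has this form, with 3 in place of 2 and the remainder of (1.1). Their numerical constants, unlike ours, are explicit.

*Remark.* An estimate that ignores $\sigma$ cannot satisfy Theorem 2.2 with $A=2$. Take $\mathcal G_1=\{0\}$ and $\mathcal G_2=\mathbb R^n$. The noiseless case, with $\sigma\to0$, forces $\hat g=Y$. This estimate has risk 1 when $g_0=0$ and the errors are random signs.

## 3. PROOFS

Throughout, $C$ denotes constants depending only on $p$, and $[x]_T=\max(-T,\min(x,T))$. We often use $(|x|-T)_+\le|x|^pT^{1-p}$. We also use two facts about a class of subsets of an $N$-point set with VC dimension at most $v$.

* It has at most $\sum_{i\le v}\binom Ni$ members. For $1\le v\le N$ this is at most $(eN/v)^v$ (Sauer, 1972).
* For $0<\eta\le1$, it has a subclass of size at most $e(v+1)(2e/\eta)^v$ that approximates every member up to a symmetric difference of size $\eta N$ (Haussler, 1995).

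Assume $\gamma\le1/6$, and fix a finitely supported prior on the scenarios. Draw $(\theta,V,g^*,Q)$ from it, draw $Z$ from $Q$, and now write $\varepsilon=Z-\theta$. Let $\bar g$ be $g^*$ rounded down to the lattice $(V/n)^\alpha\mathbb Z$. Put $r=\gamma^\alpha$. Let $\xi$ be an independent real variable that equals $r$ and $-r$ with probability $\gamma$ each, and 0 otherwise. Set $g=\bar g+\xi$, adding $\xi$ to every coordinate, and write $\omega=(\theta,V,g^*,Q,\xi)$. Note that $\|g-\theta\|_n\le3$.

Let $\mathcal H_v$ be the class obtained from $\mathcal G^{(v)}$ by this rounding and these shifts. If it is nonempty, then $D=v/10\ge1$, and it is a union of at most $3e^{D-1}$ classes of pseudo-dimension at most $D$. Since $3e^{D-1}(10e)^D<2^v$, Sauer's bound gives $V(\mathcal H_v)\le v$.

Define
$$
R=\inf_\psi\mathbb E\|\psi(Z)-\theta\|_n,\qquad \bar d=\mathbb E\|\bar g-\theta\|_n,\qquad\delta(m)=\mathbb E(V/m)^\alpha .
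$$
We shall prove
$$
R\le A\bar d+C\{\delta(n)+\gamma^{1+\alpha}\}.\tag{3.1}
$$

Let $\pi$ be an independent uniform permutation of $\{1,\dots,n\}$. On a vector, the subscript $t$ refers to coordinate $\pi(t)$. Let $\mathcal F_t$ be generated by $\pi,Z_1,\dots,Z_t$, and let $\mathbb E_t$ be the corresponding conditional expectation. Given $\omega$ and $\mathcal F_{t-1}$, the error $\varepsilon_t$ is centered and has $p$-th absolute moment at most $\kappa^p$. Moreover,
$$
R\le\mathbb E|X-\theta_t|\quad\text{for every function $X$ of }(\pi,Z),\tag{3.2}
$$
by Jensen's inequality applied to $\psi_i(Z)=\mathbb E(X\mid Z,\pi(t)=i)$.

For $a\le t$, let $h_{a,t}$ be the smallest median of $g_t$ given $\mathcal F_{a-1}$, and put $h_t=h_{t,t}$. Let $\phi_t(x)=\operatorname{sgn}(h_t-x)$ for $x\ne h_t$. Choose $\phi_t(h_t)\in[-1,1]$, measurable with respect to $\mathcal F_{t-1}$, so that $s_t=\phi_t(g_t)$ satisfies $\mathbb E_{t-1}s_t=0$.

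Set $T_t=\infty$ if $\mathbb E_{t-1}|\theta_t-h_t|^p\le1$. Otherwise let $T_t$ be the smallest $T\ge1$ with $\mathbb E_{t-1}|[\theta_t-h_t]_T|^p=1$. Define
$$
w_t=[\theta_t-h_t]_{T_t},\qquad z_t=[g_t-h_t]_{T_t},\qquad y_t=[h_t-Z_t]_{T_t}-\mathbb E_{t-1}[h_t-Z_t]_{T_t}.
$$
The conditional $L^p$ norm of $[h_t-Z_t]_{T_t}$ is at most 2, so
$$
\mathbb E_{t-1}y_t=0,\qquad\mathbb E_{t-1}|y_t|^p\le4^p\le16,\qquad|y_t+w_t|\le|\varepsilon_t|+2.\tag{3.3}
$$
Finally, put
$$
\Lambda_t=|w_t-z_t|-s_t(w_t-z_t)\ge0,\qquad b_t=\mathbb E\big(s_ty_t-\Lambda_tI\{\xi=0\}\big)\le4,
$$
$$
\Gamma_{a,t}=|s_t-\operatorname{sgn}(h_{a,t}-g_t)|\,\min(|g_t-h_{a,t}|,1).
$$

**Lemma 3.1.** *For $1\le a\le t\le n$,*
$$
R\le A\bar d+7\gamma^{1+\alpha}+b_a-\tfrac12\mathbb E\Gamma_{a,t}.
$$

*Proof.* Define $h,s,T,w,z,y,\Lambda$ as above at coordinate $\pi(t)$, but with $\mathcal F_{a-1}$ in place of $\mathcal F_{t-1}$. Thus $h=h_{a,t}$. Interchanging $\pi(a)$ and $\pi(t)$ shows that $\mathbb E(sy-\Lambda I\{\xi=0\})=b_a$.

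Put $\eta=T^{1-p}$ and $\chi=\varepsilon_t+w-[Z_t-h]_T$. Both vanish if $T=\infty$. In general,
$$
|\chi|\le(|\varepsilon_t|-T/2)_++|\varepsilon_t|I\{|w|>T/2\},
$$
so $\mathbb E_{a-1}|\chi|\le\kappa^p(T/2)^{1-p}+\kappa(2/T)^p\le6\kappa\eta$. Since $\mathbb Es\varepsilon_t=0$ and $\mathbb E_{a-1}s=0$,
$$
-\mathbb Esw\le\mathbb Esy+6\kappa\,\mathbb E\eta.\tag{3.4}
$$

We apply (3.2) twice. Let $\rho(x)=\eta\operatorname{sgn}(x)|[x]_T|^p/p$. Then $\rho(\theta_t-h)$ lies between 0 and $w$, and $\mathbb E_{a-1}|\rho(\theta_t-h)|=\eta/p\ge\eta/2$. Also,
$$
|\rho(Z_t-h)-\rho(\theta_t-h)|\le\eta|\varepsilon_t|\big(|w|^{p-1}+|\varepsilon_t|^{p-1}\big),
$$
and the right side has conditional mean at most $2\kappa\eta$. Taking $X=Z_t-[Z_t-h]_T+\rho(Z_t-h)$ gives
$$
R\le\mathbb E|w|+(8\kappa-\tfrac12)\mathbb E\eta.\tag{3.5}
$$

Next let $u=[h_t-h]_1$. Since $|u|\le T$, inspection of the position of $g_t$ relative to $h$ and $h_t$ shows that
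$$
|z-u|-|z|=|g_t-h-u|-|g_t-h|=s_tu-\Gamma_{a,t}.
$$
As $\mathbb Es_tu=0$, taking $X=Z_t-[Z_t-h]_T+u$ gives
$$
R\le\mathbb E(|w-z|+|z|)-\mathbb E\Gamma_{a,t}+6\kappa\,\mathbb E\eta.\tag{3.6}
$$
Put $U=|w-z|+|z|-|w|\ge0$, and note that $|z|=-sz=|w-z|-\Lambda-sw$. Average (3.5) and (3.6), and use (3.4) and $13\kappa<1/4$, to obtain
$$
R\le2\mathbb E|w-z|+b_a-\tfrac12\mathbb E\Gamma_{a,t}-\mathbb E\big(\Lambda I\{\xi\ne0\}+U/2\big).
$$

Let $\bar z=[\bar g_t-h]_T$ and $D=|w-\bar z|$. Then $\mathbb ED\le\bar d$ and $\mathbb E|w-z|\le\mathbb ED+2\gamma r$. It therefore suffices to show that
$$
\mathbb E\big(\Lambda I\{\xi\ne0\}+U/2\big)\ge\gamma\,\mathbb ED-3\gamma^{1+\alpha}.\tag{3.7}
$$
This is trivial if $\gamma=0$. Otherwise fix everything except $\xi$, and assume by symmetry that $w\le\bar z$.

If $\bar g_t-r<h$, then on $\{\xi=-r\}$ we have $s=1$ and $\Lambda=2(z-w)_+\ge D-r$. This event contributes at least $\gamma D-\gamma^{1+\alpha}$.

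If $\bar g_t-r\ge h$, then $\bar z\ge r$. On $\{\xi=0\}$, which has probability at least $2/3$, we have $U/2=\min(D,\bar z)$. For $w\ge0$ the contribution is at least $2D/3\ge\gamma D$. For $w<0$ we have $D=\bar z+|w|$, and the contribution is at least
$$
2\bar z/3\ge\gamma\bar z+r/2\ge\gamma D-2\gamma^{1+\alpha}|w|^p .
$$
The last step uses $\gamma|w|\le r/2+2\gamma^{1+\alpha}|w|^p$, which follows by comparing $|w|$ with $\gamma^{-1/p}/2$. Since $\mathbb E|w|^p\le1$, (3.7) follows. $\square$

The next lemma collects standard tools in the form we need. Part (ii) is the exponential martingale method of Freedman (1975), and part (iii) uses the double sample of Vapnik and Chervonenkis (1971). The letter $M$, with or without subscripts, denotes a nonnegative random variable with mean at most 1, which may differ between inequalities.

**Lemma 3.2.** *In (ii) and (iii), $t$ ranges over $\{m+1,\dots,2m\}$.*

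*(i) If $V'$ has the same law as $V$, then $\mathbb E\log(1+M_{V'})\le C\,\mathbb EV^\alpha$, whatever the dependence between $V'$ and $(M_v)$.*

*(ii) Given at most $N$ adapted sequences with $|X_t|\le u$, there is an $M$ such that all of them satisfy*
$$
\sum_tX_t\le\sum_t\mathbb E_{t-1}(X_t+X_t^2/u)+u\log N+u\log(1+M).
$$

*(iii) Let $B$ be a random set with $\{t\in B\}\in\mathcal F_t$ and $\mathbb P(t\in B\mid\mathcal F_{t-1})\le q\le1$. Let $\mathcal C$ be an $\mathcal F_m$-measurable union of at most $N$ classes of sets, each of VC dimension at most $v$. There is an $M$ such that, for all $S\in\mathcal C$,*
$$
|S\cap B|\le2q|S|+3\log N+3v\log(e+2eqm/v)+3\log(1+M).
$$

*Proof.* For (i), apply Jensen's inequality to
$$
\log(1+M_{V'})\le2\log V'+\log\sum_vv^{-2}(1+M_v).
$$

For (ii), the bound $e^x\le1+x+x^2$ on $[-1,1]$ shows that $\exp\sum_t\{X_t/u-\mathbb E_{t-1}(X_t/u+X_t^2/u^2)\}$ has mean at most 1. Let $M$ be the average of these variables over the sequences.

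For (iii), condition on $\mathcal F_m$ and put $\Phi=\max_{S\in\mathcal C}\exp\{(|S\cap B|-2q|S|)/3\}$. This is increasing in $B$. To bound its mean we may therefore assume, by coupling, that $B$ contains the points independently with probability $q$. For an independent copy $B'$, Jensen's inequality gives
$$
\mathbb E\Phi\le\mathbb E\max_{S\in\mathcal C}\exp\{(|S\cap B|-2|S\cap B'|)/3\}.
$$
Given $B\cup B'$ and $B\cap B'$, the points of the symmetric difference are allocated by fair coins, and
$$
\tfrac12(e^{1/3}+e^{-2/3})\le1.\tag{3.8}
$$
Hence $\mathbb E\Phi$ is at most the expected number of traces of $\mathcal C$ on $B\cup B'$. By Sauer's bound this is at most $N\sum_{i\le v}(2qm)^i/i!\le N(e+2eqm/v)^v$. Dividing $\Phi$ by the last quantity defines $M$. $\square$

Because the models may be unbounded, we must show that the medians are seldom far from $\theta$.

**Lemma 3.3.** *Let $1\le N\le n/2$ and $N<t\le n$. For any numbers $c_v\in[0,1]$ and $\lambda_v>0$,*
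$$
\mathbb E\big(c_VI\{|h_{N+1,t}-\theta_t|>\lambda_V\}\big)\le C\,\mathbb E(c_V/\lambda_V)+C\delta(N).
$$

*Proof.* Draw $(V',g')$ from the conditional law of $(V,g)$ given $\mathcal F_N$, conditionally independently of everything else. For a vector $f$, let $S_f$ be the set of coordinates at which $|f-\theta|>\lambda_V$. Put $P_1=\pi\{1,\dots,N\}$ and $P_2=\pi\{N+1,\dots,2N\}$.

If $|h_{N+1,t}-\theta_t|>\lambda_V$, then $\pi(t)\in S_{g'}$ with conditional probability at least $1/2$. The positions after $N$ are exchangeable, so the left side of the lemma is at most $(2/N)\mathbb E(c_V|S_{g'}\cap P_2|)$.

Given $\omega$, the sets $S_f$, $f\in\mathcal H_v$, have at most
$$
\Big\{\sum_{i\le v}\binom{2N}i\Big\}^2\le\exp\{CN(v/N)^\alpha\}
$$
traces on $P_1\cup P_2$. Interchange each pair $\pi(i),\pi(N+i)$ with probability $1/2$ and use (3.8). This gives, for all $f\in\mathcal H_v$,
$$
|S_f\cap P_2|\le2|S_f\cap P_1|+CN(v/N)^\alpha+3\log(1+M_v).
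$$
Take $(v,f)=(V',g')$. By Lemma 3.2(i), the last two terms have mean at most $CN\delta(N)$.

It remains to bound $|S_{g'}\cap P_1|$. Let
$$
\zeta=\sum_{t\le N}\min(|g'_t-Z_t|,\sqrt N),\qquad\zeta'=\sum_{t\le N}\min(|\varepsilon_t|,\sqrt N).
$$
The law of $\zeta$ is unchanged if $g'$ is replaced by $g$. After this replacement, and given $\omega$, each summand has mean at most 4 and second moment at most $4\sqrt N$. The covariances are nonpositive, since the coordinates are independent and are sampled without replacement. From $(x-N)_+\le x^2/(4N)$ we get $\mathbb E(\zeta-5N)_+\le\sqrt N$, and likewise for $\zeta'$.

Each point of $S_{g'}\cap P_1$ contributes at least $\min(\lambda_V,\sqrt N)$ to $\zeta+\zeta'$. Hence
$$
|S_{g'}\cap P_1|\le10N/\lambda_V+10\sqrt N+(\zeta-5N)_++(\zeta'-5N)_+,
$$
the case $\lambda_V<1$ being trivial. Since $N^{-1/2}\le\delta(N)$, the lemma follows. $\square$

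We now bound the $b_t$ by chaining, with a truncation that depends on the level, as in Ossiander (1987).

**Lemma 3.4.** *Let $m$ be a power of two with $4m\le n$, and let $m/2<a\le m$. Then*
$$
\frac1m\sum_{t=m+1}^{2m}\Big(b_t-\frac18\mathbb E\Gamma_{a,t}\Big)\le C\{\delta(m)\log(n/m)+\gamma^2\}.
$$

*Proof.* The case $m=1$ follows from $b_t\le4$, so let $m\ge2$. Sums over $t$ run from $m+1$ to $2m$. We choose $L\ge16$ at the end; until then, $C$ does not depend on $L$. Write
$$
\ell=\log(Ln/m),\quad h^\circ_t=h_{a,t},\quad s_t^\circ=\operatorname{sgn}(h_t^\circ-g_t),\quad u_t=|h_t-h_t^\circ|,\quad\Gamma_t=\Gamma_{a,t}.
$$
For each $v$, put $\delta_v=(v/m)^\alpha$ and $\tau=(m/v)^{1/p}$, so that $\tau^{1-p}=\tau v/m=\delta_v$. Call $v$ *small* if $\delta_v\le L^{-2}$. In that case $\tau\ge1/\delta_v\ge L^2$.

Fix a small $v$. Let $J$ be the least integer with $4^J\ge\tau$. For $0\le j\le J$, set $\tau_j=2^{-j}\tau$ and $W_j=L16^j\delta_v$. Then $8\le\sqrt\tau/2<\tau_J\le\sqrt\tau$ and $W_J\ge\tau$. Since $\tau_J^{1-p}\le2\sqrt{\delta_v}\le2/L$, we also have
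$$
\sum_{j=0}^J\frac{\tau_j^{1-p}}{\min(W_j,1)}\le\sum_{j\ge0}\frac{2^j}{L16^j}+C\tau_J^{1-p}\le\frac CL.\tag{3.9}
$$

*The decomposition.* Censor $f\in\mathcal H_v$ at level $j$ by replacing $f_t$ with $+\infty$ if $f_t>h_t^\circ+W_j$, and with $-\infty$ if $f_t<h_t^\circ-W_j$. Each censored coordinate takes at most $K_j\le CL16^jn/m$ values. Encode $f$ by the set of pairs $(t,i)$ such that $i$ is at most the rank of its censored value at $t$. These are subsets of a set of size $mK_j$, and they form a class of VC dimension at most $v$.

Haussler's bound with $\eta=16^{-j}/K_j$ gives an $\mathcal F_m$-measurable set $\mathcal N_j\subset\mathcal H_v$ with
$$
\log|\mathcal N_j|\le Cv(j+\ell)
$$
and the following property. On $\{V=v\}$ there is a $g^j\in\mathcal N_j$ whose censored values agree with those of $g$ outside a set $S_j$ of at most $m16^{-j}$ indices $t$. We take $S_j$ to be the exact set of disagreement.

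Let $\phi^j_t(x)$ equal $\phi_t(x)$ if $|x-h_t^\circ|\le W_j$, and $\operatorname{sgn}(h_t^\circ-x)$ otherwise. This function is $\mathcal F_{t-1}$-measurable and depends only on the censored value of $x$. Put
$$
s_t^j=\phi_t^j(g_t^j),\qquad\tilde s_t^j=\phi^j_t(g_t),\qquad y_t^j=[y_t]_{\tau_j},\qquad s_t^{-1}=y_t^{J+1}=0.
$$
On $\{V=v\}$, summation by parts gives $s_ty_t=s_t(y_t-y_t^0)+\mathrm I_t+\mathrm{II}_t+\mathrm{III}_t$, where
$$
\mathrm I_t=\sum_{j=0}^Jy_t^j(s_t^j-s_t^{j-1}),\qquad
\mathrm{II}_t=\sum_{j=0}^J(y_t^j-y_t^{j+1})(\tilde s_t^j-s_t^j),\qquad
\mathrm{III}_t=\sum_{j=0}^J(y_t^j-y_t^{j+1})(s_t-\tilde s_t^j).
$$

*The first sum.* By (3.3), $|\mathbb E_{t-1}y_t^j|\le16\tau_j^{1-p}$ and $\mathbb E_{t-1}(y_t^j)^2\le16\tau_j^{2-p}$. Apply Lemma 3.2(ii), with $u=2\tau_j$, to the sequences $y_t^j\{\phi_t^j(f_t)-\phi_t^{j-1}(f'_t)\}$ for $f\in\mathcal N_j$ and $f'\in\mathcal N_{j-1}$, omitting the second term if $j=0$. We obtain
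$$
\sum_ty_t^j(s_t^j-s_t^{j-1})\le32\tau_j^{1-p}\sum_t|s_t^j-s_t^{j-1}|+C\tau_j\{v(j+\ell)+\log(1+M_{v,j})\}.
$$
The sum on the right is at most $m$ if $j=0$. For $j\ge1$, we use at levels $j$ and $j-1$ the bound
$$
\sum_t|s_t-s_t^j|\le2m16^{-j}+\frac{\sum_t\Gamma_t}{\min(W_j,1)}.
$$
Now $\sum_j\tau_jv(j+\ell)\le C\ell m\delta_v$. Moreover, $\tau_j\le2^{-j}m^{1/p}$ and $m^{1/p}\mathbb EV^\alpha=m\delta(m)$. Thus Lemma 3.2(i), with $M_{v,j}=0$ where it is undefined, and (3.9) yield
$$
\mathbb E\Big(I\{V\text{ small}\}\sum_t\mathrm I_t\Big)\le C\ell m\delta(m)+\frac CL\sum_t\mathbb E\Gamma_t.\tag{3.10}
$$

*The second sum.* Level $J$ contributes at most $2\tau_J|S_J|\le2m\tau^{-3/2}\le2m\delta_v$ to $\sum_t\mathrm{II}_t$. A level $j<J$ contributes at most $\tau_j|S_j\cap B_j|$, where $B_j=\{t:|y_t|>\tau_{j+1}\}$.

Lemma 3.2(iii) applies to $B_j$ with $q=\min(1,16\tau_{j+1}^{-p})$, and $qm\le64\cdot4^jv$. Split $S_j$ according to which of the two censored values is larger. Both parts belong to a union of $2|\mathcal N_j|$ classes of VC dimension at most $v$. Therefore
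$$
|S_j\cap B_j|\le C\{v(j+\ell)+\log(1+M_{v,j})\}.
$$
Summing as before gives
$$
\mathbb E\Big(I\{V\text{ small}\}\sum_t\mathrm{II}_t\Big)\le C\ell m\delta(m).\tag{3.11}
$$

*The third sum.* We have $\mathrm{III}_t=0$ unless $s_t\ne s_t^\circ$ and $|g_t-h_t^\circ|>W_0$. In that case $g_t$ lies between $h_t^\circ$ and $h_t$, and
$$
\mathrm{III}_t=(s_t-s_t^\circ)(y_t^0-y_t^{l+1}),
$$
where $l$ is the largest $j\le J$ with $W_j<|g_t-h_t^\circ|$.

If $l=J$, then $u_t>\tau$, so $\mathrm{III}_t\le2|y_t|I\{u_t>\tau\}$. If $l<J$, then $\mathrm{III}_t\le2(|y_t|-\tau_J)_+$. We use the latter bound when $u_t>\tau_J/4$ or $\xi\ne0$.

There remains the case $l<J$, $u_t\le\tau_J/4$, $\xi=0$. Put $\varsigma=\operatorname{sgn}(s_t-s_t^\circ)$. Since $|z_t|+2\le u_t+2\le\tau_{l+1}/2$, (3.3) gives
$$
\varsigma y_t\le\varsigma(z_t-w_t)+|\varepsilon_t|+\tau_{l+1}/2.
$$
Also $\Lambda_t\ge\{(s_t-s_t^\circ)(z_t-w_t)\}_+$, because $|s_t^\circ|\le1$. Hence
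$$
\mathrm{III}_t\le|s_t-s_t^\circ|(\varsigma y_t-\tau_{l+1})_+\le\Lambda_tI\{\xi=0\}+|s_t-s_t^\circ|(|\varepsilon_t|-\tau_{l+1}/2)_+.
$$
The first term on the right is the one subtracted in $b_t$. Both $l$ and the case distinction are determined by $\omega$ and $\mathcal F_{t-1}$. Given these, the second term has mean at most
$$
C\,\Gamma_t\,\tau_l^{1-p}/\min(W_l,1)\le C\Gamma_t/L,
$$
by (3.9).

*The remaining terms.* Put $X_t^v=|y_t|$ if $v$ is not small. For small $v$, put
$$
X_t^v=(|y_t|-\tau)_++2|y_t|I\{u_t>\tau\}+\big(2I\{u_t>\tau_J/4\}+4\gamma\big)(|y_t|-\tau_J)_+.
$$
The event $\{\xi\ne0\}$ has probability $2\gamma$ and is independent of $(V,y_t)$. Combining (3.10), (3.11) and the bounds for $\mathrm{III}_t$, we get
$$
\sum_tb_t\le\mathbb E\sum_tX_t^V+C\ell m\delta(m)+\frac CL\sum_t\mathbb E\Gamma_t.\tag{3.12}
$$
Since $0\le X_t^v\le6|y_t|$,
$$
X_t^v\le\min(X_t^v,6m^{1/p})+6(|y_t|-m^{1/p})_+.
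$$
The sum over $t$ of the last term has mean at most $Cm^{1/p}\le Cm\delta(m)$. Apply Lemma 3.2(ii) to the first term for each $v$, and then Lemma 3.2(i). With $\mu_t(v)=\mathbb E_{t-1}X_t^v$, this gives
$$
\mathbb E\sum_tX_t^V\le2\sum_t\mathbb E\mu_t(V)+Cm\delta(m).
$$
If $v$ is not small, then $\mu_t(v)\le4\le4L^2\delta_v$. If $v$ is small, then
$$
\mu_t(v)\le C\big(\delta_v+\gamma\sqrt{\delta_v}+I\{u_t>\tau\}+\sqrt{\delta_v}\,I\{u_t>\sqrt\tau/8\}\big).
$$

We have $u_t\le|h_t-\theta_t|+|h_t^\circ-\theta_t|$. Apply Lemma 3.3 with $N=t-1$ and $N=a-1$, both of which lie in $[m/2,n/2]$. For small $v$ take $(c_v,\lambda_v)=(1,\tau/2)$, and then $(\sqrt{\delta_v},\sqrt\tau/16)$; for other $v$ take $c_v=0$. In both cases $c_v/\lambda_v\le16\delta_v$. As $\gamma\sqrt{\delta_v}\le\gamma^2+\delta_v$, we conclude that
$$
\mathbb E\mu_t(V)\le C\{L^2\delta(m)+\gamma^2\}.
$$
Insert this in (3.12), and choose $L$, depending only on $p$, so that the coefficient $C/L$ there is at most $1/8$. $\square$

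**Proof of Theorem 2.2.** If $\gamma>1/6$, the bound $\mathbb E\|Y-g_0\|_n\le\sigma$ suffices. Let $\gamma\le1/6$.

We first prove (3.1). Since $R\le\kappa$, we may assume that $n\ge4$. We may also assume that $R>A\bar d+7\gamma^{1+\alpha}$. Lemma 3.1 then gives $\mathbb E\Gamma_{a,t}\le2b_a$ for all $a\le t$. Put $\beta(m)=\min_{m/2<t\le m}b_t$. By Lemma 3.4,
$$
\beta(2m)\le\tfrac14\beta(m)+C\{\delta(m)\log(n/m)+\gamma^2\},\qquad\beta(1)\le4.
$$
Let $m_0$ be the largest power of two with $4m_0\le n$. Iterating, and using $\delta(m)=(n/m)^\alpha\delta(n)$, we find
$$
\beta(2m_0)\le m_0^{-2}+C\sum_{i\ge0}4^{-i}\big\{2^{(i+3)\alpha}(i+3)\delta(n)+\gamma^2\big\}\le C\{\delta(n)+\gamma^2\}.
$$
Since $\gamma^2\le\gamma^{1+\alpha}$, Lemma 3.1 now gives (3.1).

Next we solve (2.2). We have $\bar d\le\mathbb E\|g^*-\theta\|_n+\delta(n)$. For $K$ large enough, every finitely supported prior therefore satisfies
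$$
R\le\mathbb E\{A\|g^*-\theta\|_n+\operatorname{pen}(V)/2\}.
$$
Fix finitely many scenarios. The vectors that dominate the risk vector of some $\psi$ form a convex, upward closed set. By the separation theorem, its closure contains the vector with entries $A\|g^*-\theta\|_n+\operatorname{pen}(v)/2$. Hence some $\psi$ satisfies (2.2) for these scenarios.

The maps from $(\sigma\mathbb Z)^n$ to $[-\infty,\infty]^n$ form a compact product space, on which every risk is lower semicontinuous. By the finite intersection property, one map satisfies (2.2) for all scenarios. It takes infinite values only at points that are null under every scenario, and we replace these values by 0.

Finally, return to the actual data. The rounded observations $Z$ have independent coordinates, mean $g_0$, and centered absolute $p$-th moments at most $\kappa^p$. Put $E=\|Z-g_0\|_n$. Step 3 and the triangle inequality give
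$$
\|\tilde g-g_0\|_n\le\|\psi(Z)-g_0\|_n+2(E-\kappa)_+,\qquad\|\tilde g-g_0\|_n\le2\kappa+E.\tag{3.13}
$$
Truncate the absolute errors at $n^{1/p}$. The average of the excesses has mean at most $n^{-\alpha}$. The average of the truncated values has mean at most $\kappa$ and standard deviation at most $n^{-\alpha}$. Thus $\mathbb E(E-\kappa)_+\le2n^{-\alpha}$.

Fix $k$ and $g^*\in\mathcal G_k$, and put $v=\lceil10(1+V_k+\Delta_k)\rceil$. If $v\le n$ and $\|g^*-g_0\|_n\le1$, then (2.2) and the first bound in (3.13) give
$$
\mathbb E\|\tilde g-g_0\|_n\le A\|g^*-g_0\|_n+C\{(v/n)^\alpha+\gamma^{1+\alpha}\}.
$$
Otherwise the same inequality follows from the second bound, which gives $\mathbb E\|\tilde g-g_0\|_n\le3\kappa$. By Jensen's inequality it also holds for $\hat g$. Take the infimum over $g^*$ and $k$, and restore the original unit. $\square$

**Proof of Theorem 2.3.** For $0<r\le1$, put $a=\sigma r^\alpha/2$. A variable that equals $a/r$ with probability $r$, and 0 otherwise, has mean $a$. Its centered absolute $p$-th moment is at most $2a^pr^{1-p}\le\sigma^p$. Such two-point laws are standard in mean estimation; see Devroye *et al.* (2016).

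First take $r=V/(4n)$. Let the $Y_i$ be independent variables of this kind, multiplied by one independent random sign per group. Given the signs, $g_0\in\mathcal G$. With probability at least $1/2$ all observations in a given group vanish, and its sign is then conditionally uniform. The average risk is therefore at least $a/2\ge\sigma(V/n)^\alpha/8$.

Next let $A<2$. We use two indistinguishable mixtures, as Chan *et al.* (2014) did for densities. Take $r=(2-A)/8$ and $q=r/(1+r)$. Let the $Y_i$ be independent, with values $-a/r,0,a/r$ and probabilities $q,1-2q,q$. For an independent random sign $\varsigma$, set $g_0(x_i)=Y_i$ if $Y_i=-\varsigma a/r$, and $g_0(x_i)=\varsigma a$ otherwise.

Given $(\varsigma,g_0)$, the observations are independent and satisfy (2.1). Comparison with the constant function $\varsigma a$ gives $\mathbb E\,d_n(g_0,\mathcal G)\le q(a+a/r)=a$. Given $Y$, the value $g_0(x_i)$ has two equally likely possibilities. Their distance is $2a$ if $Y_i=0$, and $a/r-a$ otherwise. Hence the average risk is at least
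$$
(1-2q)a+q(a/r-a)=(2-4q)a.
$$
The supremum in the theorem is thus at least $(2-A-4q)a\ge(2-A)a/2\ge\sigma(2-A)^{1+\alpha}/12$. Averaging the two lower bounds proves the first assertion.

For the second, take an odd integer $b\ge3$ and $a=\sigma/b$. Let the $Y_i$ be independent and uniform on $\{-ba,(-b+2)a,\dots,ba\}$. Set $g_0(x_i)=Y_i$ if $Y_i=-\varsigma ba$, and $g_0(x_i)=\varsigma a$ otherwise. Given $(\varsigma,g_0)$, the errors are independent, symmetric and bounded by $\sigma$. The same computation gives $\mathbb E\,d_n(g_0,\mathcal G)\le a$ and an average risk of at least $2a(b-1)/(b+1)$. It suffices to choose $b$ with $2(b-1)/(b+1)>A$. $\square$
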